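\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}

\title{How much link dispersion can a scalar Lur'e network tolerate near its synchronization threshold?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study mean square synchronization of identical scalar Lur'e systems coupled through independent uncertain links. When an extreme eigenvalue of the nominal Laplacian is at a small distance $\eps$ from the deterministic threshold, the condition of Diwadkar and Vaidya allows a coefficient of dispersion (CoD) of order $\eps$. We ask how much is really tolerable. We consider growing networks with vanishing individual link weights, in which the critical eigenvalue is isolated and has delocalized eigenvectors. Synchronization is required to hold uniformly in the network size, the nonlinearity and the location of the uncertain links. The critical CoD is then of order $1$ for linear agents, of order $1/\log(1/\eps)$ for Lur'e agents with Gaussian links, and of order $\eps$ for Lur'e agents when only the link variances are known. Thus the known condition has the best order available from second moments, and is exponentially conservative for Gaussian links. The lower bounds for Lur'e agents follow from a new sufficient condition that involves the tails of the link noise. The upper bounds come from nonlinearities that rectify the noise into growth of the critical mode. The results apply to torus networks whose interaction range is proportional to their side. We also give three Lur'e agents that fail to synchronize although all linear agents with admissible slope do.
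\end{abstract}

\section{Introduction}

For linear networks with independent uncertain links, mean square stability is well understood. It depends only on the means and variances of the links, and it is decided by an exact small gain test \cite{elia}. The test has been evaluated for consensus with link failures \cite{patterson} and for torus networks \cite{ma}. Noise thresholds on large lattices are studied in \cite{allegra}.

For nonlinear agents in Lur'e form, Diwadkar and Vaidya \cite{dv,dv2} obtained a sufficient condition that does not depend on the network size. It involves the coefficient of dispersion (CoD) of the links, that is, the ratio of variance to mean, together with the eigenvalues $\lambda_2$ and $\lambda_N$ of the nominal Laplacian. If either eigenvalue is within $\eps$ of the deterministic threshold, the condition allows only a CoD of order $\eps$. There is reason to doubt this prediction. Independent links spread their noise over all modes, so a delocalized critical mode receives about $1/N$ of the energy, while the condition charges it with all of it. On the other hand, it is suggested informally in \cite{dv2} that the nonlinearity amplifies link fluctuations. Does the tolerable dispersion really vanish with $\eps$, and how fast?

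In this paper we answer this question, up to constant factors, for scalar agents. We assume that the critical eigenvalue is isolated, that its eigenvectors are delocalized, and that individual link weights vanish as the network grows. We ask for a synchronization estimate that is uniform in the size, the nonlinearity and the location of the uncertain links. For linear agents the tolerable CoD does not vanish. For Lur'e agents it does, at a rate that depends on the link distribution: $1/\log(1/\eps)$ for Gaussian links, and $\eps$ for the worst distributions.

The mechanism is as follows. Link noise occasionally throws a node from the negative side of the critical mode to a value above the whole profile. Suppose the nonlinearity pulls such outliers down and does nothing else. It then acts mostly on negative nodes and makes them more negative on average, which feeds the mode. The gain is proportional to the frequency of outliers and competes with the damping $\eps$. Our sufficient condition shows that no admissible nonlinearity can do essentially more harm.

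Rectification of fluctuations is a familiar idea in physics \cite{reimann}, and the nonlinear distortion of a network average by additive noise is bounded in \cite{tabareau}. For deterministic Lur'e systems, the Kalman conjecture asserts that linear gains are the worst case. In discrete time it holds in order one and fails in order two \cite{heath}. Quadratic tests for repeated nonlinearities are given in \cite{damato}, and the exactness of multiplier tests is studied in \cite{ks,kh}. Our agents have order one, and without noise the conjecture holds for their networks. Moreover, no size-independent quadratic Lyapunov estimate can prove our Gaussian bound. We know of no earlier synchronization condition for this model that uses the tails of the links, nor of a matching converse.

Section \ref{s:main} formulates the problem and states the main result. Sections \ref{s:suff} and \ref{s:conv} give the sufficient condition and its converse. Torus networks are treated in Section \ref{s:torus}. Section \ref{s:ex} contains an example with three agents, and Section \ref{s:conc} concludes. The two longer proofs are in the Appendix.

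\section{Synchronization of Scalar Lur'e Systems with Uncertain Links}\label{s:main}

\subsection{Problem Formulation}

We consider the scalar case of the independent link model of \cite{dv}, without additive noise:
\begin{align}\label{sys}
x_{t+1}=f_t(x_t)-(L+\Xi_t)x_t,\qquad L=\sum_e\mu_e\ell_e\ell_e^\top,\qquad \Xi_t=\sum_e\xi_e(t)\ell_e\ell_e^\top .
\end{align}
Here $x_t\in\R^N$ has coordinates $x_t(i)$. The undirected link $e=(i,j)$ has mean weight $\mu_e=\mu_{ij}\ge0$, and $\ell_e=\eb_i-\eb_j$. The eigenvalues of $L$ are $0=\lambda_1\le\dots\le\lambda_N$.

Fix $\alpha<\beta$ with $s:=\beta-\alpha<2$. A \emph{Lur'e agent} is a deterministic sequence of maps $f_t:\R\to\R$, applied to each coordinate, whose difference quotients lie in $[\alpha,\beta]$. Equivalently, $f_t(y)=\beta y-\phi(y,t)$ with $\phi$ nondecreasing and $s$-Lipschitz in $y$. A \emph{linear agent} is $f_t(y)=ay$ with $a\in[\alpha,\beta]$.

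The variables $\xi_e(t)$ are independent, have mean zero, and have laws that do not depend on $t$. The links have \emph{CoD at most $\gamma$} if $\sigma_e^2:=\E\xi_e^2\le\gamma\mu_e$ for all $e$. We allow $\sigma_e=0$, also when we speak of Gaussian or two-valued links. Thus the set of uncertain links is arbitrary.

We use the normalized inner product $\langle x,y\rangle=N^{-1}x^\top y$, its norm $\|x\|$, and $\|x\|_1=N^{-1}\sum_i|x(i)|$. The Euclidean norm is $|x|$, and $\Pi=I-\one\one^\top/N$.

When every link may be uncertain, the sufficient condition of \cite{dv,dv2} reads
\begin{align}\label{dvcond}
\Big(\frac{\alpha+\beta}2-\lambda\Big)^2+2\gamma\lambda<\Big(1-\frac s2\Big)^2,\qquad\lambda\in\{\lambda_2,\lambda_N\}.
\end{align}
For $\gamma=0$ it says that $\lambda_2,\dots,\lambda_N$ lie in the interval $J:=(\beta-1,\alpha+1)$. Linear agents show that this is also necessary. We study networks close to an endpoint of $J$.

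\begin{assumption}\label{a1}
There are $0<\eps\le\delta\le1/2$ and $K\ge1$ such that:
\begin{enumerate}
\item $\lambda_2,\dots,\lambda_N\in J$ and $\lambda_2\ge\delta$.
\item One eigenvalue $\lambda_*\in\{\lambda_2,\lambda_N\}$, possibly multiple, has distance $\eps$ from $\partial J$. Every $\lambda_j\ne\lambda_*$, $j\ge2$, has distance at least $\delta$ from $\partial J$.
\item Every $u$ in the eigenspace $\mathcal U$ of $\lambda_*$ satisfies $\|u\|_\infty\le K\|u\|$.
\end{enumerate}
\end{assumption}

At $\lambda_*$, condition \eqref{dvcond} becomes $2\gamma\lambda_*<\eps(2-s-\eps)$. Throughout, $c,C,c_0,C_1,\dots$ denote positive constants that depend only on $\alpha,\beta,\delta,K$. The values of $c$ and $C$ may change from line to line.

\begin{assumption}\label{a2}
We are given a sequence of networks that satisfy Assumption \ref{a1} with the same $\eps,\delta,K$, along which $N\to\infty$ and $\mu_{\max}:=\max_e\mu_e\to0$.
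\end{assumption}

\begin{definition}[Critical CoD]
Fix such a sequence, a class of agents and a class of link laws. The critical CoD $\gamma_c$ is the supremum of those $\gamma$ for which there are $\bar K$, $N_0$ and $\bar\rho<1$ with
\begin{align}\label{unif}
\E\|\Pi x_t\|^2\le\bar K\bar\rho^{\,t}\|\Pi x_0\|^2
\end{align}
for all $t$ and $x_0$, all networks of the sequence with $N\ge N_0$, all agents in the class, and all laws in the class with CoD at most $\gamma$.
\end{definition}

This is the kind of size-independent estimate that \eqref{dvcond} provides.

\subsection{Main Result}

\begin{theorem}\label{main}
Under Assumption \ref{a2}, for $\eps\le c$, the critical CoD satisfies:
\begin{enumerate}
\item $c\le\gamma_c\le C$ for linear agents, with Gaussian or arbitrary links;
\item $c/\log(1/\eps)\le\gamma_c\le C/\log(1/\eps)$ for Lur'e agents with Gaussian links;
\item $c\eps\le\gamma_c\le C\eps$ for Lur'e agents with arbitrary links.
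\end{enumerate}
Parts 2 and 3 also hold for the class of time-invariant Lur'e agents.
\end{theorem}

Let $P$ be the orthogonal projection onto $\mathcal U$, and put $Q=\Pi-P$, $\rho=1-\delta$ and $\Lambda=\alpha+1$. Then $L_{ii}\le\lambda_N\le\Lambda$ and $|P\eb_i|\le K/\sqrt N$. Since the links are independent, every deterministic $x$ satisfies
\begin{align}\label{noise}
\E\|\Xi_tx\|^2=\frac2N\sum_e\sigma_e^2(\ell_e^\top x)^2\le2\gamma\Lambda\|\Pi x\|^2,\qquad
\E\|P\Xi_tx\|^2\le\frac{4K^2\gamma\Lambda}{N}\|\Pi x\|^2 .
\end{align}

\begin{IEEEproof}[Proof of Theorem \ref{main}]
For a linear agent let $U_t=\E\|Px_t\|^2$ and $V_t=\E\|Qx_t\|^2$. We have $|a-\lambda|\le1-\mathrm{dist}(\lambda,\partial J)$ for $\lambda\in J$, so \eqref{noise} gives
\[
U_{t+1}\le(1-\eps)U_t+\frac{C\gamma}N(U_t+V_t),\qquad V_{t+1}\le(1-\delta)V_t+C\gamma(U_t+V_t).
\]
If $\gamma\le c\min\{1,N\eps\}$, then $U_t+\eps V_t$ contracts by the factor $1-\eps\delta/2$ at each step. Conversely, if $\sigma_e^2=\gamma\mu_e$ for all $e$, then $\E\|\Pi x_{t+1}\|^2\ge2\gamma\delta\,\E\|\Pi x_t\|^2$. This proves part 1.

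The lower bounds in parts 2 and 3 follow from Corollary \ref{light} below. The upper bounds follow from Theorem \ref{conv}, with $\gamma=C/\log(1/\eps)$ and $\gamma=C\eps$ respectively.
\end{IEEEproof}

\subsection{A Common Form for the Two Thresholds}

If $\lambda_*=\beta-1+\eps$, put $W=\beta I-L$ and $H_t(y)=\beta y-f_t(y)$, and replace each $\xi_e$ by $-\xi_e$. Otherwise $\lambda_*=\alpha+1-\eps$. In that case put $W=L-\alpha I$ and $H_t(y)=(-1)^tf_t((-1)^ty)-\alpha y$, and replace $x_t$ by $(-1)^tx_t$. In both cases \eqref{sys} becomes
\begin{align}\label{nf}
x_{t+1}=(W+\Xi_t)x_t-H_t(x_t).
\end{align}
Lur'e agents correspond exactly to sequences $H_t$ with slopes in $[0,s]$. The matrix $W$ commutes with $P$ and $Q$. It equals $1-\eps$ on $\mathcal U$, and its spectrum on the range of $Q$ lies in $[s-\rho,\rho]$. We use \eqref{nf} in Lemma \ref{diss} and in the Appendix.

\section{A Tail-Dependent Sufficient Condition}\label{s:suff}

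In this section we consider a single network. The weights need not be small. The statistic that takes the place of the CoD is the following.

\begin{definition}[Tail dispersion]
For $\eta>0$ let
\[
\Theta(\eta)=\sup\Big\{\E\Big(\Big|\sum_ea_e\xi_e\Big|-\eta\Big)_+^2:\ \max_e|a_e|\le1,\ \sum_e\mu_ea_e^2\le1\Big\}.
\]
\end{definition}

\begin{theorem}\label{suff}
Let Assumption \ref{a1} hold. There is $\eta\in(0,1]$, depending only on $\alpha,\beta,\delta,K$, with the following property. If the links have CoD at most $\gamma\le c$ and
\begin{align}\label{cond}
\Theta(\eta)+\gamma/N\le c\eps,
\end{align}
then every Lur'e agent satisfies $\E\|\Pi x_t\|^2\le(C/\eps)(1-\eps/C)^t\|\Pi x_0\|^2$.
\end{theorem}
\begin{IEEEproof} See Appendix \ref{app1}. \end{IEEEproof}

Call links with CoD at most $\gamma$ \emph{light-tailed} if $\E\exp(\theta\xi_e)\le\exp(\gamma\mu_e\theta^2)$ for $|\theta|\le1/\gamma$. Gaussian links are light-tailed. So are links with $|\xi_e|\le\gamma$, since $\exp(y)\le1+y+y^2$ for $|y|\le1$. This includes erasure links, whose weight is either zero or a fixed positive number, as soon as $\mu_{\max}\le\gamma$.

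\begin{corollary}\label{light}
Under Assumption \ref{a1}, the conclusion of Theorem \ref{suff} holds for arbitrary links if $\gamma\le c\eps$. It holds for light-tailed links if
\[
\gamma\le c\min\{1/\log(1/\eps),\,N\eps\}.
\]
\end{corollary}
\begin{IEEEproof}
We always have $\Theta(\eta)\le\gamma$. For light-tailed links, use $y_+^2\le\theta^{-2}\exp(\theta y)$ with $\theta=\eta/(2\gamma)$. This gives $\Theta(\eta)\le8\gamma^2\eta^{-2}\exp(-\eta^2/(4\gamma))$.
\end{IEEEproof}

The proof of Theorem \ref{suff} rests on a strengthened sector inequality. Because all nodes use the same monotone map, the nonlinearity dissipates an amount that is of \emph{first} order in its own output. This is the term $\|u\|\|h\|_1$ below. It absorbs any perturbation $\zeta$ whose coordinates are all small compared with $\|u\|$, however small $\eps$ is.

\begin{lemma}\label{diss}
There is $c_0\in(0,1]$ such that the following holds. Let $H$ have slopes in $[0,s]$, let $x\in\R^N$, and let $\zeta$ be in the range of $Q$. Put $h=\Pi H(x)$, $u=Px$, $v=Qx-\zeta$ and $y=u+v$. Then
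\[
\|Wy-h\|^2\le\|y\|^2-c_0\big(\eps\|u\|^2+\|v\|^2+\|h\|^2+\|u\|\|h\|_1\big)+2\langle h,\zeta\rangle .
\]
\end{lemma}
\begin{IEEEproof}
Let $r=s/2$, $B=(W-rI)/(1-r)$ and $g=\Pi x-h/s$. Expanding the norm of the convex combination $Wy-h=(1-r)By+r(y-h/r)$ gives
\begin{align}\label{ident}
\|Wy-h\|^2=\|y\|^2-(1-r)D-r(1-r)\|h/r-(I-B)y\|^2-2\langle h,g\rangle+2\langle h,\zeta\rangle,
\end{align}
where $D=\|y\|^2-\|By\|^2$. On $\mathcal U$ we have $B=1-\eps/(1-r)\in[0,1-\eps]$, and on the range of $Q$ the norm of $B$ is at most $\rho$. Hence $D\ge\eps\|u\|^2+\delta\|v\|^2$ and $\|(I-B)y\|^2\le CD$. The second and third terms on the right of \eqref{ident} therefore sum to at most $-c_1(\eps\|u\|^2+\|v\|^2+\|h\|^2)$.

For $\langle h,g\rangle$ we use the level set argument behind Chebyshev's association inequality. Both $h$ and $g$ have mean zero and are nondecreasing functions of $x$. So they are nonnegative combinations of the vectors $\chi_p=\one_A-p\one$, where $A$ is an upper level set of $x$ with $pN$ elements. For $p\le p'$,
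\[
\langle\chi_p,\chi_{p'}\rangle=p(1-p')\ge p(1-p)p'(1-p')=\tfrac14\|\chi_p\|_1\|\chi_{p'}\|_1 .
\]
By bilinearity and the triangle inequality, $\langle h,g\rangle\ge\frac14\|h\|_1\|g\|_1$. Also $\|u\|^2=\langle\Pi x,u\rangle\le K\|u\|\|\Pi x\|_1$, so $\|g\|_1\ge\|u\|/K-\|h\|/s$. With $\theta=\min\{1/2,c_1s/2\}$ we obtain
\[
2\langle h,g\rangle\ge\theta\|h\|_1\|g\|_1\ge\frac\theta K\|u\|\|h\|_1-\frac{c_1}2\|h\|^2 .
\]
Substituting in \eqref{ident} proves the lemma.
\end{IEEEproof}

\section{Loss of Synchronization by Rectification}\label{s:conv}

We now show that the two orders in Corollary \ref{light} cannot be improved for large $N$. The growth that we construct occurs with probability close to one.

\begin{theorem}\label{conv}
Let Assumption \ref{a2} hold and let $\gamma\le c$. Consider either Gaussian links with $\eps\le\exp(-C/\gamma)$, or two-valued links with $\eps\le c\gamma$. Then the networks can be given links of that type, with CoD at most $\gamma$, such that the following holds for every fixed $T$. For each large $N$ there are a time-invariant, piecewise linear Lur'e agent with $f(0)=0$ and a state with $\|\Pi x_0\|=1$ for which
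\[
\Pr\Big(\|\Pi x_T\|\ge\tfrac12(1+\eps)^T\Big)\to1\qquad(N\to\infty).
\]
\end{theorem}
\begin{IEEEproof} See Appendix \ref{app2}. \end{IEEEproof}

\subsection{Significance of the CoD}

The conditional expectation of a quadratic function of $x_{t+1}$ depends on the link laws only through their variances. Suppose that quadratic Lyapunov functions, uniformly equivalent to $\|\Pi x\|^2$ and contracting at a uniform rate, prove \eqref{unif} for all Lur'e agents and all Gaussian links with CoD at most $\gamma$. Then they prove it for all links with CoD at most $\gamma$, and so $\gamma\le C\eps$ by Theorem \ref{main}. In the setting of that theorem, no such functions improve \eqref{dvcond} by more than a constant factor, even if they use the whole graph. Yet for Gaussian links and large $N$, a nominal margin $\eps=\exp(-c/\gamma)$ suffices, where \eqref{dvcond} demands a margin of order $\gamma$.

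\subsection{Significance of the Laplacian Eigenvalues}

Theorem \ref{main} supports the thesis of \cite{dv} that both $\lambda_2$ and $\lambda_N$ limit the tolerable dispersion. It also shows that, for the large networks considered here, this is a nonlinear effect. For linear agents the critical CoD stays bounded away from zero until the nominal network itself loses synchronization.

\section{Spatially Periodic Networks}\label{s:torus}

Consider the torus $\mathbb Z_M^d$ of \cite{dv}, with $N=M^d$ nodes, now with independent links. Each node is joined to its $k$ nearest neighbors on either side along each axis, with weight $g/(2k)$. The Laplacian eigenvalues are
\[
g\sum_{l=1}^d\big(1-D_M(j_l)\big),\qquad D_M(j)=\frac1k\sum_{n=1}^k\cos\frac{2\pi jn}M,\qquad j_l\in\mathbb Z_M .
\]
Let $\beta>1$, so that isolated agents may be unstable. Since $\lambda_2/\lambda_N\le2\pi^2k^2/M^2$, the nonzero spectrum can lie in $J$ only if $k/M$ stays away from zero. We therefore fix $d$ and let $2\pi k/M\to\theta\in(0,\pi)$. Put
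\[
D(j)=\frac{\sin j\theta}{j\theta},\qquad g_-=\frac{\beta-1}{1-D(1)},\qquad g_+=\frac{\alpha+1}{d\,(1-\min_{j\ge1}D(j))}.
\]

\begin{corollary}\label{torus}
Suppose that $g_-<g_+$, and choose $g=g(M)$ so that $\lambda_2=\beta-1+\eps$. Then Theorem \ref{main} applies for all small $\eps$, with constants depending only on $\alpha,\beta,\theta,d$. The same holds with $\lambda_N=\alpha+1-\eps$ if $D$ has a unique minimizer among the integers $j\ge1$, which is the case for all but countably many $\theta$.
\end{corollary}
\begin{IEEEproof}
We have $D_M(j)\to D(j)$ for fixed $j\neq0$, and $|D_M(j)|\le M/(2k|j|)$ for $0<|j|\le M/2$. Moreover $D(1)>\sup_{j\ge2}|D(j)|$, because $|\sin j\theta|<j\sin\theta$. So for large $M$ the eigenvalue $\lambda_2$ has multiplicity $2d$ and is separated from the rest of the spectrum by a fixed gap. The minimum of $D$ is negative. If the minimizer is unique, $\lambda_N$ is separated in the same way and has multiplicity $2^d$. A tie is a zero of one of countably many nonzero analytic functions of $\theta$.

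Since $g_-<g_+$, the opposite end of the spectrum stays inside $J$ and away from $\partial J$. Translation invariance gives $P_{ii}=\dim\mathcal U/N$, so we may take $K=\sqrt{\dim\mathcal U}$. Finally, $\mu_{\max}=g/(2k)\to0$.
\end{IEEEproof}

The torus example of \cite{dv} has $[\alpha,\beta]=[0.8,1.05]$. With $k/M\to1/4$ we get $g_-\approx0.138$ and $g_+\approx1.485/d$, and the minimizer is $j=3$. The corollary then applies at both thresholds for every $d\le10$.

\section{An Example with Three Agents}\label{s:ex}

Theorem \ref{conv} rules out size-independent estimates, with a nonlinearity that depends on $N$. Rectification can also destabilize one fixed network with one fixed nonlinearity.

\begin{proposition}
Let $f(y)=2y$ for $y\ge0$ and $f(y)=3y/2$ for $y<0$. There is a weighted triangle with one uncertain link, whose weight takes two positive values, such that every linear agent with $a\in[3/2,2]$ synchronizes exponentially in mean square, while for $f$ and $x_0=(1,-1,0)^\top$ the sequence $\E|\Pi x_t|^2$ is unbounded.
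\end{proposition}
\begin{IEEEproof}
Let $\ell=(1,-1,0)^\top$. For small $\eta>0$ put $\eps=\eta^4$ and
\[
\psi=\frac\eta2\,\ell+\sqrt{\frac{1-\eta^2/2}{6}}\,(1,1,-2)^\top,\qquad L=2\Pi-(1-\eps)\psi\psi^\top .
\]
Then $|\psi|=1$ and $\ell^\top\psi=\eta$. All entries of $W=2I-L=\frac23\one\one^\top+(1-\eps)\psi\psi^\top$ are at least $1/6$, so $L$ is the Laplacian of a triangle. Give the link $(1,2)$ the variance $\sigma^2=1/13$. For a linear agent,
\[
\ell^\top(aI-L)^t\ell=\eta^2(a-1-\eps)^t+(2-\eta^2)(a-2)^t .
\]
The squares of these numbers sum to at most $2\eta^4/\eps+32/3<1/\sigma^2$. Since $aI-L$ is stable on $\one^\perp$, this is the small gain condition for mean square stability with one uncertain channel \cite{elia}.

Now let $z_t$ be the noise-free trajectory of $f$ from $\ell$ or from $-\ell$. It satisfies $z_{t+1}=Wz_t+\frac12(-z_t)_+$. Thus $z_1=\frac12\eb_j+O(\eta)$ with $j\in\{1,2\}$, and $z_2=\frac12W\eb_j+O(\eta)$ is positive. From then on $z_{t+1}=Wz_t$, so
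\[
\ell^\top z_t=\eta(1-\eps)^{t-2}\big(1/\sqrt{24}+O(\eta)\big),\qquad t\ge3 .
\]
The squares of these numbers have a sum of order $\eta^{-2}$. Fix $\eta$ and $T$ so that $\sigma^2\sum_{t=3}^T(\ell^\top z_t)^2\ge3$ for both initial states.

Let $\xi=R$ with probability $\sigma^2/(R^2+\sigma^2)$, and $\xi=-\sigma^2/R$ otherwise. This law has mean zero and variance $\sigma^2$, and the link weight is positive for large $R$. Let $\mathcal K$ be a narrow double cone around $\pm\ell$, and let $\tau$ be the first time at which $\xi=R$. For $3\le t\le T$ we have $\Pr(\tau=t)\sim\sigma^2/R^2$ as $R\to\infty$, and on this event $x_{t+1}=-R(\ell^\top x_t)\ell+O(|x_0|)$. The dynamics are continuous and positively homogeneous. So if $\mathcal K$ is narrow enough and $R$ is large enough, then for every $x_0\in\mathcal K$,
\[
\E\big[|x_{\tau+1}|^2;\ 3\le\tau\le T,\ x_{\tau+1}\in\mathcal K\big]\ge2|x_0|^2 .
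\]
On $\mathcal K$ we have $|\Pi x|^2\ge|x|^2/2$. Iterating $n$ times from $x_0=\ell$ with the strong Markov property gives $\sum_{t\le n(T+1)}\E|\Pi x_t|^2\ge2^n$.
\end{IEEEproof}

\section{Conclusions}\label{s:conc}

For scalar agents on large networks with small link weights and an isolated, delocalized critical mode, we have found the order of the critical CoD near either deterministic threshold. It is $1$ for linear agents, $1/\log(1/\eps)$ for Lur'e agents with Gaussian links, and $\eps$ for Lur'e agents with arbitrary links. Although the notion of synchronization involves only second moments of the state, second moments of the links do not decide it.

Our upper bounds choose the location of the uncertain links. We have not determined whether the logarithmic order is attained when all links of a torus carry the same Gaussian law, or for erasure links. In both cases we prove only the lower bound. Agents of higher order are not covered.

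\appendices
\section{Proof of Theorem \ref{suff}}\label{app1}

We subtract from the state a filtered copy of the noise, as is usual for semilinear stochastic equations \cite{dpz}. Since our noise is multiplicative, the filter is driven by a clipped version of the state.

\emph{Step 1: the filter.} Put $u_t=Px_t$, $h_t=\Pi H_t(x_t)$ and $\zeta_0=0$. Given $\zeta_t$, let $\zeta_t^\flat$ be obtained by clipping each coordinate at the levels $\pm\frac{c_0}2\|u_t\|$. Define
\[
w_t=\zeta_t-\zeta_t^\flat,\qquad q_t=u_t+\zeta_t^\flat,\qquad\zeta_{t+1}=W\zeta_t+Q\Xi_tq_t .
\]
Let $v_t=Qx_t-\zeta_t$ and $y_t=u_t+v_t$. The vectors with index $t$ have finite second moments and are independent of $\Xi_t$. We have $\Pi x_t=q_t+v_t+w_t$, $\|q_t\|_\infty\le(K+1)\|u_t\|$, and
\[
y_{t+1}=Wy_t-h_t+P\Xi_tq_t+\Xi_t(v_t+w_t).
\]

\emph{Step 2: energy balance.} Fix $T$ and write $[z]^2=\sum_{t=0}^T\E\|z_t\|^2$. We have
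\[
2\langle h_t,\zeta_t\rangle\le c_0\|u_t\|\|h_t\|_1+2\|h_t\|\|w_t\|,
\]
and the first term on the right is cancelled in Lemma \ref{diss}. The noise terms in $y_{t+1}$ have conditional mean zero. Using \eqref{noise} and summing over $t$, we get
\[
c_0\mathcal D\le\|\Pi x_0\|^2+2[h][w]+\frac{C\gamma}N[u]^2+C\gamma([v]^2+[w]^2),\qquad\mathcal D:=\eps[u]^2+[v]^2+[h]^2 .
\]
For $\gamma\le c$ this gives
\begin{align}\label{e1}
\mathcal D\le C\Big(\|\Pi x_0\|^2+[w]^2+\frac\gamma N[u]^2\Big).
\end{align}
The increments of the critical mode are
\[
\Delta_t:=u_{t+1}-u_t=-\eps u_t-Ph_t+P\Xi_t(q_t+v_t+w_t).
\]
By \eqref{noise} and \eqref{e1},
\begin{align}\label{e2}
[\Delta]^2\le C\Big(\|\Pi x_0\|^2+[w]^2+\frac\gamma N[u]^2\Big).
\end{align}

\emph{Step 3: the part removed by clipping.} We have $\zeta_t(i)=\sum_{k=1}^tZ_{t,k}(i)$, where
\[
Z_{t,k}(i)=\sum_ea_e\,\xi_e(t-k),\qquad a_e=(\ell_e^\top QW^{k-1}\eb_i)(\ell_e^\top q_{t-k}).
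\]
The coefficients $a_e$ are independent of $\Xi_{t-k}$. Since $|QW^{k-1}\eb_i|\le\rho^{k-1}$ and $\rho\ge1/2$, both $\max_e|a_e|$ and $(\sum_e\mu_ea_e^2)^{1/2}$ are at most $C_1\rho^k\|u_{t-k}\|$. By the definition of $\Theta$, the variable $Y_{t,k}(i)=(|Z_{t,k}(i)|-\eta C_1\rho^k\|u_{t-k}\|)_+$ satisfies
\[
\E Y_{t,k}(i)^2\le C_1^2\rho^{2k}\,\Theta(\eta)\,\E\|u_{t-k}\|^2 .
\]
Suppose that $\eta C_1/\delta\le c_0/2$. Since $\|u_{t-k}\|\le\|u_t\|+\sum_{j=1}^k\|\Delta_{t-j}\|$,
\[
|w_t(i)|=\Big(|\zeta_t(i)|-\frac{c_0}2\|u_t\|\Big)_+\le\sum_{k=1}^t\Big(Y_{t,k}(i)+\eta C_1\rho^k\sum_{j=1}^k\|\Delta_{t-j}\|\Big).
\]
Minkowski's inequality gives, with $C$ independent of $\eta$,
\begin{align}\label{e3}
[w]\le C\sqrt{\Theta(\eta)}\,[u]+C\eta[\Delta].
\end{align}

\emph{Step 4: conclusion.} Substitute \eqref{e2} in \eqref{e3}, and fix $\eta$ small enough to absorb the resulting multiple of $[w]$. Together with \eqref{e1} this yields
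\[
\mathcal D+[w]^2\le C\|\Pi x_0\|^2+C\big(\Theta(\eta)+\gamma/N\big)[u]^2 .
\]
Under \eqref{cond} the last term is at most $\mathcal D/2$. Since $[\Pi x]\le2[u]+[v]+[w]$, letting $T\to\infty$ gives
\[
\sum_{t\ge0}\E\|\Pi x_t\|^2\le(C/\eps)\|\Pi x_0\|^2 .
\]
We finish with Datko's argument \cite{datko}. Applied to the system restarted at time $t$, this bound shows that $\Sigma_t:=\sum_{j\ge t}\E\|\Pi x_j\|^2$ satisfies $\Sigma_t\le(C/\eps)(\Sigma_t-\Sigma_{t+1})$. Hence $\E\|\Pi x_t\|^2\le\Sigma_t\le(1-\eps/C)^t\Sigma_0$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{conv}}\label{app2}

We use three standard inequalities \cite{blm}.
\begin{itemize}
\item \emph{Bennett.} A sum of independent centered variables, each at most $M$, with total variance at most $V$, is at least $z>0$ with probability at most $(3V/(Mz))^{z/M}$.
\item \emph{Gaussian Poincar\'e.} An $A$-Lipschitz function of a standard Gaussian vector has variance at most $A^2$.
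\item \emph{Efron--Stein.} A function of the independent variables $\xi_e$ that is $A_e$-Lipschitz in $\xi_e$ has variance at most $\sum_eA_e^2\sigma_e^2$.
\end{itemize}
Below, $o(1)$ refers to $N\to\infty$ with $\eps$ and $\gamma$ fixed.

\subsection{Choice of a Direction}

Put $\omega=\delta^2/(640K\Lambda)\le1/640$ and $\eta_0=\omega/(8K)$. The vectors $\kappa_i=NP\eb_i$ satisfy
\[
u(i)=\langle\kappa_i,u\rangle\quad(u\in\mathcal U),\qquad Px=\frac1N\sum_ix(i)\kappa_i,\qquad\|\kappa_i\|\le K .
\]
The average of $\|\kappa_i\|^2$ is $\dim\mathcal U$, which therefore lies in $[1,K^2]$. So at least $N/(2K^2)$ nodes have $\|\kappa_i\|\ge1/2$. Cover the unit sphere of $\mathcal U$ by at most $C$ balls of radius $\omega$ centered on it. We find $\psi\in\mathcal U$ with $\|\psi\|=1$ and a set $S_0$ of at least $cN$ nodes such that
\begin{align}\label{cluster}
\|\kappa_i\|\ge\tfrac12,\qquad\big\|\kappa_i/\|\kappa_i\|+\psi\big\|\le\omega\qquad(i\in S_0).
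\end{align}
Let $m_t=(1+\eps)^t$. Call a deterministic vector $\bar u_t\in\mathcal U$ \emph{aligned} if $\|\bar u_t-m_t\psi\|\le2\omega m_t$. In that case
\begin{align}\label{aligned}
\|\bar u_t\|_\infty\le2Km_t,\qquad\bar u_t(i)\le-m_t/4\quad(i\in S_0).
\end{align}

\subsection{Choice of the Uncertain Links}

For an aligned sequence define
\begin{align}\label{zeta}
\zeta_0=0,\qquad\zeta_{t+1}=QW\zeta_t+\Xi_tq_t,\qquad q_t=\bar u_t+\zeta_t .
\end{align}
For $\gamma\le c$, \eqref{noise} gives $\E\|\zeta_t\|^2\le C\gamma m_t^2$. The next lemma places the noise so that almost all large positive values of $\zeta_t$ occur in $S_0$.

\begin{lemma}\label{tails}
Let $\eps\le\gamma\le c$. Put $p=\exp(-C/\gamma)$ in the Gaussian case and $p=c\gamma$ in the two-valued case, with suitable constants. For large $N$ there are $S\subset S_0$, $b>0$, and links of the given type with CoD at most $\gamma$, such that for every $t\ge1$ and all aligned $\bar u_0,\dots,\bar u_{t-1}$,
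\begin{align}\label{tailineq}
\frac1N\sum_{i\in S}\Pr\big(\zeta_t(i)\ge(b+7K)m_t\big)\ge p,\qquad
\frac1N\sum_{i\notin S}\Pr\big(\zeta_t(i)\ge bm_t\big)\le\eta_0p .
\end{align}
In the two-valued case, moreover, $\E|\xi_e|\le C\mu_e$.
\end{lemma}
\begin{IEEEproof}
Let $g_{i,k}=(QW)^k\eb_i$ for $k\ge0$. Then $|g_{i,k}|\le\rho^k$ and
\begin{align}\label{expand}
\zeta_t(i)=\sum_{k=0}^{t-1}\sum_e(\ell_e^\top g_{i,k})(\ell_e^\top q_{t-1-k})\,\xi_e(t-1-k).
\end{align}
The matrix $W$ has bounded absolute row sums, and its off-diagonal entries are at most $\mu_{\max}$ in size. So for fixed $k$ the off-diagonal entries of $W^k$ are $O(\mu_{\max})$. The entries of $(I-Q)W^k$ are $O(1/N)$. Together with $|g_{i,k}|\le\rho^k$ this gives
\begin{align}\label{offdiag}
\nu:=\sup_k\max_{j\ne i}|g_{i,k}(j)|=o(1).
\end{align}

\emph{Gaussian links.} Take $b=1$. For a set $S\subset S_0$, to be chosen, give variance $\gamma\mu_e$ to every link that touches $S$, and leave the other links deterministic. Let $L_S$ be the nominal Laplacian of the uncertain links, and put
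\[
G_i=\frac\delta{\sqrt\Lambda}\sum_{k\ge0}(g_{i,k}^\top L_S\,g_{i,k})^{1/2}\le1 .
\]
Let $n=c_2/\gamma\ge2$ with $c_2=\delta^2/(36K^2\Lambda)$. We claim that $\|\zeta_t(i)\|_{L^n}\le G_im_t$. Suppose this holds at all earlier times. Then every coordinate of $q_{t-1-k}$ has $L^n$ norm at most $3Km_t$. The inner sum in \eqref{expand} is conditionally Gaussian, so its $L^n$ norm is at most $6Km_t\sqrt{n\gamma}\,(g_{i,k}^\top L_Sg_{i,k})^{1/2}$. Summing over $k$ proves the claim. By Markov's inequality,
\begin{align}\label{markov}
\Pr(\zeta_t(i)\ge m_t)\le G_i^{c_2/\gamma}.
\end{align}

Now keep each node of $S_0$ in $S$ independently with a small probability $\vartheta$. For $i\notin S$,
\[
g_{i,k}^\top L_Sg_{i,k}\le X_{i,k}:=\sum_{j\in S\setminus\{i\}}\ \sum_l\mu_{jl}\big(g_{i,k}(j)-g_{i,k}(l)\big)^2 .
\]
Each inner sum is at most $2\Lambda\nu^2+2\mu_{\max}=o(1)$, and their total over all $j$ is at most $2\Lambda\rho^{2k}$. So, with respect to the choice of $S$, the variable $X_{i,k}$ has mean at most $2\vartheta\Lambda\rho^{2k}$ and variance $o(1)\rho^{2k}$, uniformly in $i$ and $k$. It follows that
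\[
\sum_kX_{i,k}^{1/2}\le\frac{\sqrt{2\vartheta\Lambda}}\delta+\sum_k|X_{i,k}-\E X_{i,k}|^{1/2},
\]
where the last sum has expectation $o(1)$. Hence we can fix $S$ with $|S|\ge\vartheta|S_0|/2$ and with $G_i\le2\sqrt\vartheta$ for all but $o(N)$ nodes $i\notin S$. By \eqref{markov}, the second average in \eqref{tailineq} is at most $(4\vartheta)^{c_2/(2\gamma)}+o(1)$.

For $i\in S$, condition on the noise before time $t-1$. Then $\zeta_t(i)$ is Gaussian with mean $(QW\zeta_{t-1})(i)$ and variance
\[
\gamma\sum_j\mu_{ij}\big(q_{t-1}(i)-q_{t-1}(j)\big)^2\ge\frac\gamma\Lambda\big(\lambda_*\bar u_{t-1}(i)+(L\zeta_{t-1})(i)\big)^2,
\]
by the Cauchy--Schwarz inequality. The expected number of nodes at which $|QW\zeta_{t-1}|$ or $|L\zeta_{t-1}|$, taken coordinatewise, exceeds $\delta m_{t-1}/8$ is at most $C\gamma N$. At the other nodes of $S$, \eqref{aligned} shows that the variance is at least $c\gamma m_t^2$. There the conditional probability of $\zeta_t(i)\ge(1+7K)m_t$ is at least $\exp(-C_2/\gamma)$, where $C_2$ does not depend on $\vartheta$. The first average in \eqref{tailineq} is therefore at least $(c\vartheta-C\gamma)\exp(-C_2/\gamma)$.

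Fix $\vartheta$ so that $(4\vartheta)^{c_2/2}\le\exp(-3C_2)$. Then \eqref{tailineq} holds with $p=\exp(-2C_2/\gamma)$, for small $\gamma$ and large $N$.

\emph{Two-valued links.} Take $S=S_0$, $R=28K/\delta$, $b=(1-\delta/2)R$ and $d_0=\delta/(8\Lambda)$. Note that $b+7K=(1-\delta/4)R$. Make the link $e=(i,j)$ uncertain if $i\in S$ and $\psi(j)-\psi(i)\ge d_0$. We call $i$ its lower end, and take $\ell_e=\eb_i-\eb_j$. For $i\in S$,
\[
\sum_j\mu_{ij}(\psi(j)-\psi(i))=-\lambda_*\psi(i)\ge\delta/4 .
\]
So the uncertain links with lower end $i$ have total weight at least $\delta/(16K)$. On each uncertain link put
\[
\xi_e=\frac{R\,(X_e-p_e)}{\ell_e^\top\psi},\qquad X_e\sim\mathrm{Bernoulli}(p_e),\qquad p_e=\frac{\gamma\mu_ed_0^2}{R^2}.
\]
Then $\sigma_e^2\le\gamma\mu_e$ and $\E|\xi_e|\le C\mu_e$. By the choice of $\omega$, every aligned $\bar u_j$ satisfies
\begin{align}\label{ratio}
\Big|\frac{\ell_e^\top\bar u_j}{m_j\,\ell_e^\top\psi}-1\Big|\le\frac{4K\omega}{d_0}=\frac\delta{20}.
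\end{align}

Write $\zeta=\zeta'+\zeta''$, where $\zeta'$ is given by \eqref{expand} with $\bar u$ in place of $q$. Then $\zeta''_{t+1}=QW\zeta''_t+\Xi_t\zeta_t$, so $\E\|\zeta_t''\|^2\le C\gamma^2m_t^2$. The expected fraction of nodes with $|\zeta''_t(i)|>\delta Rm_t/8$ is thus at most $C\gamma^2$. Each $\zeta'_t(i)$ is a sum of independent centered terms, with total variance at most $C\gamma m_t^2$.

If $i\notin S$, then $i$ is not a lower end, so $\ell_e^\top g_{i,0}\le0$ on every uncertain link. For $k\ge1$ we have $|\ell_e^\top g_{i,k}|\le\rho+2\nu$. Also $p_e=o(1)$. By \eqref{offdiag} and \eqref{ratio}, for large $N$ every term of $\zeta'_t(i)$ is at most $(1-3\delta/4)Rm_t$. Bennett's inequality gives
\[
\Pr\big(\zeta'_t(i)\ge(1-5\delta/8)Rm_t\big)\le(C\gamma)^{1+\delta/8}.
\]
So the second average in \eqref{tailineq} is at most $C\gamma^{1+\delta/8}$.

If $i\in S$, then with probability at least $c\gamma$ some link with lower end $i$ has $X_e=1$ at time $t-1$. On this event the terms with $k=0$ from the links with lower end $i$ sum to at least $(1-\delta/20)Rm_{t-1}-C\gamma m_t$. The remaining terms are independent of these. By Chebyshev's inequality their sum is at least $-\delta Rm_t/20$ with probability at least $1/2$. Since $\eps\le\gamma\le c$, we get $\Pr(\zeta'_t(i)\ge(1-\delta/8)Rm_t)\ge c\gamma$. So the first average in \eqref{tailineq} is at least $c\gamma-C\gamma^2$. Both inequalities follow for small $\gamma$.
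\end{IEEEproof}

\subsection{Concentration of the Critical Mode}

\begin{lemma}\label{lln}
Take the links of Lemma \ref{tails}, let $x_0=\psi$, and fix $t$. Then $\E\|(I-Q)(x_t-\E x_t)\|^2=o(1)$, uniformly over deterministic $H_0,\dots,H_{t-1}$ with slopes in $[0,s]$ and $|H_j|\le sm_j$.
\end{lemma}
\begin{IEEEproof}
Constants $C_t$ may also depend on $t$. The range of $I-Q$ has an orthonormal basis of at most $K^2+1$ vectors $\varphi$, each with $\|\varphi\|_\infty\le K$. For such $\varphi$ let $F_j(x)=\E[\langle\varphi,x_t\rangle\mid x_j=x]$. Then
\[
\mathrm{Var}\langle\varphi,x_t\rangle=\sum_{j<t}\E\,\mathrm{Var}\big(F_{j+1}(x_{j+1})\mid x_j\big).
\]

In the Gaussian case, drive two trajectories with the same noise. By \eqref{noise}, each $F_j$ is $C_t$-Lipschitz for $\|\cdot\|$. Given $x_j$, the covariance matrix of $\Xi_jx_j$ is at most $4\gamma\Lambda\|x_j\|_\infty^2I$. By the Poincar\'e inequality, each conditional variance is at most $C_t\|x_j\|_\infty^2/N$. The usual bound for the maximum of $N$ Gaussian variables gives $\E\|x_j\|_\infty^2\le C_t(\log N)^j$ by induction.

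In the two-valued case, $\E|\xi_e|\le C\mu_e$ gives $\E\|\Xi_jz\|_1\le C\|z\|_1$. So each $F_j$ is $C_t$-Lipschitz for $\|\cdot\|_1$. By the Efron--Stein inequality, each conditional variance is at most
\[
C_tN^{-2}\sum_e\sigma_e^2(\ell_e^\top x_j)^2\le C_t\|x_j\|^2/N,
\]
and $\E\|x_j\|^2\le C_t$.
\end{IEEEproof}

\subsection{Choice of the Nonlinearity}

By adjusting the constants in Theorem \ref{conv}, we may assume that $\eps/p$ is smaller than any prescribed constant, and that $\eps\le\min\{\gamma,\omega\}$. Take the links of Lemma \ref{tails} and $x_0=\psi$. We choose deterministic maps $H_t$ recursively. Put
\[
\bar u_t=\E Px_t,\qquad\bar x_t=\E\langle\one,x_t\rangle,\qquad z_t=x_t-\bar x_t\one-\bar u_t-\zeta_t,
\]
with $\zeta_t$ from \eqref{zeta}. We show by induction, for $t\le T$ and large $N$, that
\begin{align}\label{ind}
\bar u_t\text{ is aligned},\qquad(\E\|z_t\|^2)^{1/2}\le\frac{18\,\eps m_t}{\delta\sqrt p}.
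\end{align}
Take $H_0=0$. Then $z_0=z_1=0$ and $\bar u_1=(1-\eps)\psi$, so \eqref{ind} holds for $t\le1$.

Suppose that \eqref{ind} holds up to some $t\ge1$. Define
\[
\chi_t(y)=\min\Big\{1,\Big(\frac{y-\bar x_t}{m_t}-b-3K\Big)_+\Big\},\qquad\pi_i=\E\chi_t(x_t(i)),
\]
and put $\pi_{\rm in}=N^{-1}\sum_{i\in S}\pi_i$ and $\pi_{\rm out}=N^{-1}\sum_{i\notin S}\pi_i$. The expected fraction of nodes with $|z_t(i)|>Km_t$ is at most $C\eps^2/p\le\eta_0p$. At all other nodes, \eqref{aligned} gives $|x_t(i)-\bar x_t-\zeta_t(i)|\le3Km_t$. Hence \eqref{tailineq} implies
\begin{align}\label{pis}
\pi_{\rm in}\ge p/2,\qquad\pi_{\rm out}\le2\eta_0p .
\end{align}
Set
\[
H_t=A_tm_t\chi_t,\qquad A_t=\frac{2\eps}{N^{-1}\sum_{i\in S}\pi_i\|\kappa_i\|}\le\frac{4\eps}{\pi_{\rm in}}\le\frac{8\eps}p\le s .
\]
This map has slopes in $[0,s]$ and is bounded by $sm_t$. Taking expectations in \eqref{nf},
\[
\bar u_{t+1}=(1-\eps)\bar u_t-\frac{A_tm_t}N\sum_i\pi_i\kappa_i=(1-\eps)\bar u_t+2\eps m_t(\psi+\psi'),
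\]
where $\|\psi'\|\le\omega+2K\pi_{\rm out}/\pi_{\rm in}\le2\omega$ by \eqref{cluster} and \eqref{pis}. So $\bar u_{t+1}$ is aligned.

For the remainder we have
\begin{align*}
Qz_{t+1}&=QWz_t+Q\Xi_tz_t-QH_t(x_t),\\
(I-Q)z_{t+1}&=(I-Q)(x_{t+1}-\E x_{t+1})-P\Xi_tq_t .
\end{align*}
The second line is $o(1)$ in mean square, by Lemma \ref{lln} and \eqref{noise}. In the first line,
\[
\E\|H_t(x_t)\|^2\le2A_t^2m_t^2\pi_{\rm in}\le64\eps^2m_t^2/p .
\]
For small $\gamma$ we have $\rho+\sqrt{2\gamma\Lambda}\le1-\delta/2$. Thus, for large $N$,
\[
(\E\|z_{t+1}\|^2)^{1/2}\le(1-\delta/2)(\E\|z_t\|^2)^{1/2}+9\eps m_t/\sqrt p .
\]
This closes the induction.

Now $\|\bar u_T\|\ge(1-2\omega)m_T$, and $\|Px_T-\bar u_T\|\to0$ in probability by Lemma \ref{lln}. Therefore $\|\Pi x_T\|\ge m_T/2$ with probability $1-o(1)$.

\subsection{Removing the Time Dependence}

Return to the coordinates of \eqref{sys}. For each large $N$ we have piecewise linear maps $f_0,\dots,f_{T-1}$ with slopes in $[\alpha,\beta]$. Choose $M$ so that $\max_{t\le T}\|x_t\|_\infty\le M$ with probability at least $1-1/N$, and choose $a\in(\alpha,\beta)\setminus\{0,\pm1\}$. For large $Y$, the intervals of radius $M$ around the points $Ya^t$, $0\le t<T$, are disjoint and do not contain $0$. Define
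\[
f(0)=0,\qquad f(Ya^t+y)=Ya^{t+1}+f_t(y)\qquad(|y|\le M,\ 0\le t<T).
\]
Interpolate linearly across the bounded gaps, and use slope $a$ on the two unbounded ones. The interpolating slopes tend to $a$ as $Y\to\infty$. So for large $Y$, $f$ is a time-invariant Lur'e agent.

Since $L\one=\Xi_t\one=0$, the trajectory of $f$ from $\psi+Y\one$ equals $x_t+Ya^t\one$ for all $t\le T$, with probability at least $1-1/N$. On that event it has the same disagreement $\Pi x_t$. This proves the theorem. \hfill$\blacksquare$

\end{document}
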